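# Kernels That Do and Do Not Solve the One-Class Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The One-Class Support Vector Machine (SVM) is meant to estimate the minimum volume set of a given probability. We ask whether the region it returns, with its own offset, converges to that set for some choice of strictly positive definite kernel. We construct kernels, depending on the sample size $n$ but not on the data, for which it does so for every almost everywhere continuous density without flat parts. A second construction attains the usual nonparametric rate, up to a logarithm, for compactly supported Hölder densities under a margin condition (both exponents at most one). Standard kernels cannot replace these. For gamma densities with shape above one, among others, no sequence of continuous, radial, nonincreasing kernels is consistent, even if an oracle picks the best of $e^{o(n)}$ candidates. For outlier fractions below $1/2$ and large $n$, every kernel that vanishes at infinity has expected error bounded away from zero on some mixture of two bumps of fixed shape. Finally, no sequence of kernels has exponentially small failure probability for all continuous densities.

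## 1 Introduction

The One-Class SVM [10] and the closely related data description method of [12] are standard tools for finding high density regions and detecting outliers. Muñoz and Moguerza [7] proposed a simpler competitor, the naive algorithm. It ranks the sample by a statistic that asymptotically respects the order of the density, and cuts the ranking at a quantile. They gave a consistency theorem for it and identified it with a One-Class SVM whose kernel is computed from the data. With the Gaussian kernel they saw the One-Class SVM miss the mode and drift towards sparse zones (see also [6]), and they pointed out that it had no comparable theorem. We study whether such a theorem can exist.

The closest result is due to Vert and Vert [14]. For the Gaussian kernel with vanishing bandwidth, the fitted function converges to a truncated version of the density, so cutting it *below* the offset gives consistent level sets. This is sometimes quoted as consistency of the method itself (see for instance [9]), but it does not cover the region that the method returns. Thomas, Feuillard and Gramfort [13] found in simulations that no bandwidth makes that region accurate, and they recalibrate the offset on held-out data. Steinwart, Hush and Scovel [11] prove consistency for a different SVM, which uses an artificial second class. Here the optimization problem and its offset are left unchanged, and only the kernel varies.

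Let $P$ have density $f$ on $\mathbb R^d$, and let $0<\nu<1$ be the fraction of outliers. This is the convention of [10]; in [7], $\nu$ is the mass of the region. The set to be estimated is
$$S=S_\nu(f)=\{f\ge t\},\qquad\text{where }P(f\ge t)=P(f>t)=1-\nu .$$
We always assume that such a $t$ exists. We say that $f$ has no flat parts if $P(f=s)=0$ for every $s$. The error of a region $R$ is $P(R\,\Delta\,S)$.

Our main result is that the One-Class SVM solves this problem with suitable data-independent kernels (Theorem 1). On Hölder classes with a margin condition, it can do so at the rate of plug-in methods, up to a logarithm (Theorem 2). These kernels make the machine reject a vanishing share of the points inside $S$ on purpose, and use those points to measure the density. We then show that radial nonincreasing kernels cannot give the first conclusion (Theorem 3), and that kernels vanishing at infinity cannot give the second (Theorem 4). In one respect the naive algorithm is better than the One-Class SVM with any data-independent kernel (Theorem 5).

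Section 2 proves a local form of the $\nu$-property. Section 3 builds the consistent kernels, and Section 4 contains the negative results. Section 5 gives examples and Section 6 the conclusions.

## 2 The One-Class SVM and a Local $\nu$-Property

Let $X_1,\dots,X_n$ be an iid sample from $f$, with empirical measure $P_n$, and put $N(A)=nP_n(A)$. A *kernel* is a Borel, symmetric, strictly positive definite function $K$ on $\mathbb R^d\times\mathbb R^d$. Its feature map is denoted by $\Phi$.

**Definition 1. One-Class SVM.** *Put $T=\nu n$. The weights $\alpha_i$ are the unique solution of*
$$\min_\alpha\ \sum_{i,j}\alpha_i\alpha_jK(X_i,X_j)\qquad\text{s.t.}\quad \sum_i\alpha_i=T,\quad 0\le\alpha_i\le1. \tag{1}$$
*The support vectors are the points with $\alpha_i>0$. The fitted function, the offset and the region are*
$$u(x)=\sum_i\alpha_iK(x,X_i),\qquad \rho=\max_{\alpha_i>0}u(X_i),\qquad R_n=\{u\ge\rho\}.$$
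*A sequence of kernels $K_n$ is **consistent** for $f$ if $P(R_n\Delta S)\to0$ in probability.*

This is the dual problem of [10], scaled as in [7]. By the Karush–Kuhn–Tucker conditions, a feasible $\alpha$ is optimal if and only if
$$\alpha_i>0\ \Rightarrow\ u(X_i)\le\rho,\qquad\qquad \alpha_i<1\ \Rightarrow\ u(X_i)\ge\rho . \tag{2}$$
If some weight is fractional, as happens whenever $T\notin\mathbb N$, no other offset satisfies (2).

For fixed $K$ and $T$, let $\mathcal Z_k$ be the set of $k$-tuples $z$ of distinct points for which (1) is feasible and all the optimal weights are positive. Let $R(z)$ be the corresponding region.

**Proposition 1.** *In a sample of any size at least $T$, the support vectors have index set $I$ if and only if $X_I\in\mathcal Z_{|I|}$ and all other points lie in $R(X_I)$. The region is then $R(X_I)$. Hence any event $\mathcal E$ that depends only on the set of support vectors satisfies*
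$$\Pr(\mathcal E)=\sum_k\binom nk\int_{\mathcal Z_k\cap\mathcal E}P(R(z))^{\,n-k}\prod_{i=1}^kf(z_i)\,dz. \tag{3}$$

*Proof.* Deleting points of weight zero preserves $u$, $\rho$ and (2). So does adding points of the region with weight zero. Uniqueness of the solution gives the first two statements, and summing over $I$ gives (3). □

**Proposition 2. Local $\nu$-property.** *Let $N_{\rm sv}(A)$ be the number of support vectors in a Borel set $A$. For every kernel and every $\varepsilon>0$,*
$$\Pr\big(N_{\rm sv}(A)/n>P(A\setminus R_n)+\varepsilon\big)\le4\sqrt n\,e^{-n\varepsilon^2/8}.$$

*Proof.* Keep $T$ fixed and let the sample size be Poisson with mean $n$. By Proposition 1, the joint density of the support vectors $z\in\mathcal Z_k$ and of the number $j\ge0$ of other points is
$$e^{-n}\,\frac{n^k}{k!}\prod_if(z_i)\cdot\frac{(nP(R(z)))^j}{j!}.$$
Given $z$ and $j$, the other points are iid from $P$ conditioned on $R(z)$. Given $z$, the number of them in $A$ is therefore Poisson with mean $nP(A\cap R(z))\le n$. It falls short of its mean by $n\varepsilon/2$ with probability at most $e^{-n\varepsilon^2/8}$. Conditioning on the sample size being $n$ multiplies this bound by at most $3\sqrt n$. Finally, Hoeffding's inequality gives $\Pr(P_n(A)>P(A)+\varepsilon/2)\le e^{-n\varepsilon^2/2}$. □

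*Remark 1.* For $A=\mathbb R^d$, two-sided bounds of this type are due to Campi and Garatti [2]. The Poisson argument is the one used for convex hulls in [1].

There are at least $T$ support vectors, so the case $A=\mathbb R^d$ gives $P(R_n)\le1-\nu+\varepsilon$. Thus, outside an event of probability at most $4\sqrt n\,e^{-n\varepsilon^2/8}$,
$$P(R_n\Delta S)\le2P(S\setminus R_n)+\varepsilon. \tag{4}$$

## 3 Consistent Kernels

We first show that a single problem (1) can carry out several naive algorithms in succession, each one using the weights assigned by the earlier ones. Encoding a sequential computation in a convex program is an old idea (see for instance [4]). Here the constraints are prescribed, so everything must be encoded in the kernel.

**Definition 2. Cascades.** *Let $\mathbb R^d$ be partitioned into countably many Borel cells, and also into Borel layers $E_1,\dots,E_m$. Let $C(x)$ be the cell of $x$. Given weights $\alpha$, let $A_\ell(x)$ be the total weight in $C(x)\cap E_\ell$, and let $\bar A_\ell$ be the total weight in $E_\ell$. A **cascade** is a function of the form*
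$$z(x)=b_\ell+c_\ell\bar A_\ell+\sum_{k<\ell}w_{\ell k}A_k(x)\qquad(x\in E_\ell),$$
*with real coefficients $b_\ell$, $w_{\ell k}$ and $c_\ell\ge0$.*

**Proposition 3.** *Given a cascade, $n$, $\nu$ and $\eta>0$, there is a bounded kernel with the following property. Suppose that $N(E_m)>\max(T,n-T)$, and evaluate $z$ at the solution of (1). Then there is a number $\theta$ such that, with $\theta_m=\theta$ and $\theta_\ell=0$ for $\ell<m$, every $x\in E_\ell$ satisfies*
$$z(x)>\theta_\ell+\eta\ \Rightarrow\ u(x)>\rho,\qquad\qquad z(x)<\theta_\ell-\eta\ \Rightarrow\ u(x)<\rho .$$
*In particular, a sample point has weight zero in the first case and weight one in the second.*

*Proof.* Let $\tau,\Lambda>0$ and $M\ge1$. Let $a_\ell$ be the function equal to $\tau$ on $E_\ell$, to $w_{\ell k}/\tau$ on $E_k$ for $k<\ell$, and to zero on later layers. Let $b=M^{m-\ell}b_\ell/T$ on $E_\ell$. Define
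$$\begin{aligned}K(x,y)={}&\sum_{\ell=1}^mM^{m-\ell}\Big[a_\ell(x)a_\ell(y)\,1_{\{C(x)=C(y)\}}+c_\ell1_{E_\ell}(x)1_{E_\ell}(y)\Big]\\&+\Big(\Lambda+\frac{b(x)}\Lambda\Big)\Big(\Lambda+\frac{b(y)}\Lambda\Big)+\tau^2e^{-|x-y|^2}.\end{aligned}$$
Every term is positive semidefinite, and the last one is strictly positive definite.

Fix $x\in E_\ell$ and consider the contributions to $u(x)$.

- The summands of index less than $\ell$ vanish.
- The summand of index $\ell$ gives $M^{m-\ell}(z(x)-b_\ell+\tau^2A_\ell(x))$.
- The later summands give $O(M^{m-\ell-1})$, with a constant independent of $M$ and of the sample.
- The rank-one term gives $u_0+M^{m-\ell}b_\ell+O(\Lambda^{-2})$, where $u_0=\Lambda^2T+\sum_i\alpha_ib(X_i)$ does not depend on $x$.
- The Gaussian term gives at most $\tau^2n$.

Choosing $\tau$ small, then $M$ large, then $\Lambda$ large, we obtain for all samples
$$u(x)=u_0+M^{m-\ell}\big(z(x)+r(x)\big),\qquad|r(x)|\le\eta/2. \tag{5}$$

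Put $\theta=\rho-u_0$. By hypothesis, $E_m$ contains a sample point of positive weight and one of weight less than one. So (2) and (5) give $|\theta|\le\sup|z|+\eta$, where the supremum is over all points, samples and feasible weights. This bound does not involve $M$, so we may assume that $|\theta|/M\le\eta/2$. On every layer, $(u-\rho)/M^{m-\ell}$ is then within $\eta$ of $z-\theta_\ell$. □

### 3.1 Consistency

Two layers are enough. Choose $h=h_n\to0$ and $\varepsilon=\varepsilon_n\to0$ with $n\varepsilon h^d\to\infty$, and fix $\omega\in[0,1]$. The cells are the cubes of the grid of side $h$. The layer $E_1$ consists of the points for which $x_1/h+\omega$ has fractional part less than $\varepsilon$, where $x_1$ is the first coordinate. The layer $E_2$ is the rest. Let $K_n^\omega$ be the kernel of Proposition 3 for $\eta=1/n$ and
$$z=-1\ \text{ on }E_1,\qquad\qquad z=A_1(x)/(n\varepsilon h^d)\ \text{ on }E_2 .$$

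**Theorem 1.** *For each $\omega$, the kernels $K_n^\omega$ are consistent for every almost everywhere continuous density without flat parts. If $\omega$ is drawn uniformly and independently of the data, they are consistent for every density without flat parts.*

*Proof.* We have $P(E_1)\to0$ uniformly in $\omega$, so Proposition 3 applies with probability tending to one. All sample points in $E_1$ then have weight one. On $E_2$ the cascade therefore equals
$$\hat f(x)=N(C(x)\cap E_1)/(n\varepsilon h^d).$$

Given $\omega$, the mean of $\hat f(x)$ is the average $\bar f(x)$ of $f$ over $C(x)\cap E_1$, and its variance is at most $\bar f(x)/(n\varepsilon h^d)$. At continuity points, $\bar f(x)\to f(x)$. For random $\omega$, the expectation of $|\bar f(x)-f(x)|$ is at most the average of $|f-f(x)|$ over $C(x)$, which tends to zero at Lebesgue points. In both cases, $\hat f(x)\to f(x)$ in probability for almost every $x$.

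Fix $s>0$ and let $H=\{x\in E_2:|\hat f(x)-f(x)|>s\}$. By dominated convergence, $P(H)\to0$ in probability. The same holds for $P_n(H)$, because at a sample point in $E_2$ the value of $\hat f$ is computed from the other $n-1$ points.

Take $t$ to be the largest admissible threshold, so that $P(f<t+s)>\nu$, and let $n>1/s$. If $\theta>t+3s$, every sample point of $E_2\setminus H$ with $f<t+s$ has weight one. With probability tending to one there are more than $T$ such points. Hence $\theta\le t+3s$, and
$$S\setminus R_n\subset E_1\cup H\cup\{t\le f\le t+5s\}.$$
The probability of the last set tends to zero with $s$. Inequality (4) completes the proof. □

*Remark 2.* By (5), $u$ equals $\hat f$ on $E_2$, up to an additive constant and an error of $1/n$. For random $\omega$, a fixed point lies in $E_1$ with probability $\varepsilon$. So for continuous $f$, the inequality $f(x)<f(y)$ implies $\Pr(u(x)<u(y))\to1$. Thus the fitted function of a One-Class SVM with a data-independent kernel can be a concentration measure in the sense of [7].

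### 3.2 Rate of Convergence

The two-layer kernel rejects all of $E_1$ and estimates $f$ from only about $n\varepsilon$ points. No choice of $\varepsilon$ makes both losses negligible. To avoid them we discard the clearly dense cubes in stages, in the manner of successive elimination [5].

Let $\beta,\gamma\in(0,1]$ and $L\ge1$. Denote by $\mathcal F(\beta,\gamma,L)$ the class of densities whose support can be covered by at most $L$ unit balls and which satisfy, for all $x,y$ and all $s>0$,
$$|f(x)-f(y)|\le L|x-y|^\beta,\qquad\qquad P(|f-t|\le s)\le Ls^\gamma .$$

**Theorem 2.** *There are kernels $K_n$, depending only on $n,d,\nu,\beta,\gamma,L$, and a constant $C$ independent of $n$, such that for $n\ge2$*
$$\sup_{f\in\mathcal F(\beta,\gamma,L)}\mathbb E\,P(R_n\Delta S)\le C\Big(\frac{\log n}n\Big)^{\beta\gamma/(2\beta+d)}.$$

Up to the logarithm, this is the rate known to be optimal for density level sets under smoothness and margin conditions of this kind [8]. The kernel imitates the following procedure, which uses counting layers $D_j$, flag layers $F_j$ and a final layer $E$.

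**Elimination Algorithm**

1. Start with $j=1$ and no flagged cubes.
2. Give weight one to the points of $D_j$ in unflagged cubes, and score these cubes by their counts. Give flagged cubes a large score.
3. If $j<J$, give weight one to the best-scored points of $F_j$, in a proportion slightly below $1-\nu$. The flagged cubes are now those containing such points. Increase $j$ and return to step 2.
4. Spend the remaining weight on the worst-scored points of $E$.

*Proof of Theorem 2.* Constants depend only on $d,\nu,\beta,\gamma,L$, and we may assume that $n$ is large. The densities in the class have a common upper bound $f_{\max}$. Also $t\ge c>0$, since $\nu\le t\operatorname{vol}(\operatorname{supp}f)$. Put
$$h=(\log n/n)^{1/(2\beta+d)},\qquad\delta=h^\beta .$$
Then $nh^d=\delta^{-2}\log n$ and $\sqrt{\log n/n}\le\delta^{3/2}$. The cells are the grid cubes of side $h$.

*Layers.* Let $B\ge1$ be a large constant, to be fixed below. Put
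$$\varepsilon_j=4^{j-1}B\delta,\qquad\varphi_j=\delta\sqrt{\varepsilon_j},\qquad\Delta_j=B\delta/\sqrt{\varepsilon_j},\qquad m_j=n\varphi_j(1-\nu-B\Delta_j^\gamma).$$
Let $J$ be the last index with $\varepsilon_J\le\min(\nu,1-\nu)/4$. For indices $j\le J$ we then have
$$\textstyle\sum_j\varepsilon_j\le\min(\nu,1-\nu)/3,\qquad\sum_j\varphi_j\le\delta,\qquad\delta\le\Delta_j\le\sqrt{B\delta}\le\frac12,\qquad\Delta_J=O(\delta).$$
Cut every cube into slabs, so that $D_j$ takes a fraction $\varepsilon_j$ of it, $F_j$ a fraction $\varphi_j$, and $E$ the rest. The order of the layers is $D_1,F_1,D_2,\dots,F_{J-1},D_J,E$. The oscillation of $f$ on a cube is at most $C\delta$. So if $Y$ is a layer with fraction $y$ and $\Omega$ is a union of cubes,
$$|P(Y\cap\Omega)-yP(\Omega)|\le Cy\delta. \tag{6}$$

*A good event.* Let $\Omega_j$ be the union of the cubes meeting $\{f>t+3\Delta_j\}$, and let $\Omega$ be the union of those meeting $S$. Put $\hat f_j(x)=N(C(x)\cap D_j)/(n\varepsilon_jh^d)$. We claim that, for $B$ large, the following hold for all $j$ with probability at least $1-1/n$:

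(i) $|\hat f_j-f|\le\Delta_j$ everywhere.

(ii) $N(F_j\cap\Omega_j)\ge m_j+t+1$, and $N(F_j\cap\Omega)\le m_j+2B\Delta_j^\gamma n\varphi_j$.

(iii) Every cube of $\Omega$ contains at least $cn\varphi_jh^d\ge2$ sample points of $F_j$.

(iv) $N(E)>\max(T,n-T)$, and $N(S^c\setminus\bigcup_jF_j)+N(D_1\cap S)>T$.

Only $O(n\log n)$ binomial counts are involved, and we apply Bernstein's inequality to each. The constants in this verification do not depend on $B$.

For (i), the bias is at most $C\delta\le\Delta_j/2$, and $n\varepsilon_jh^d\Delta_j^2=B^2\log n$.

For (ii), the margin condition shows that $P(\Omega_j)\ge1-\nu-C\Delta_j^\gamma$ and $P(\Omega)\le1-\nu+C\delta^\gamma$. After division by $n\varphi_j$, the counts differ from these probabilities by a bias of at most $C\delta$, by (6), and a fluctuation of at most
$$C\sqrt{\log n/(n\varphi_j)}\le C\delta\varepsilon_j^{-1/4}\le C\Delta_j^\gamma .$$
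The term $(t+1)/(n\varphi_j)$ obeys the same bound.

For (iii), we have $f\ge t/2$ on $\Omega$ and $n\varphi_jh^d\ge\delta^{-1/2}\log n$.

For (iv), (6) gives $P(E)\ge\max(\nu,1-\nu)+c$. It also gives $P(S^c\setminus\bigcup_jF_j)\ge\nu-C\delta$. Applied to the cubes contained in $S$, it gives $P(D_1\cap S)\ge B\delta(1-\nu)/2$. The empirical frequencies differ from these probabilities by $o(\delta)$.

This proves the claim. We fix $B$ and work on this event.

*The cascade.* Let $A_j(x)$ and $W_j(x)$ be the weights in $C(x)\cap D_j$ and $C(x)\cap F_j$. Let $\bar W_j$ be the total weight in $F_j$, and put $W_0=0$. Define the scores
$$s_j(x)=\frac{A_j(x)}{n\varepsilon_jh^d}+4f_{\max}W_{j-1}(x),$$
which are constant on cubes. Take for $K_n$ the kernel of Proposition 3 with $\eta=\delta/4$ and
$$z=W_{j-1}-\tfrac12\ \text{ on }D_j,\qquad z=\bar W_j-m_j-s_j\ \text{ on }F_j,\qquad z=s_J\ \text{ on }E.$$
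The proposition applies by (iv).

If $W_{j-1}(x)\ge1/4$, then $s_j(x)\ge f_{\max}$. Otherwise $z<-\eta$ on $C(x)\cap D_j$, the sample points there have weight one, and $s_j(x)\ge\hat f_j(x)$. By (i), in either case,
$$s_j\ge f-\Delta_j\quad\text{everywhere.} \tag{7}$$

*Cubes meeting $S^c$ are never flagged.* We show by induction that $W_j=0$ on these cubes. Suppose that this holds for $W_{j-1}$. Then their sample points in $D_j$ have weight one, and by (i)
$$s_j=\hat f_j\le t+\Delta_j\quad\text{on cubes meeting }S^c. \tag{8}$$
For $j<J$ we claim that
$$\bar W_j-m_j\ge t+\tfrac32\Delta_j. \tag{9}$$
By (7), $s_j>t+2\Delta_j$ on $\Omega_j$. If (9) failed, all sample points of $F_j\cap\Omega_j$ would have weight one. Then (ii) would give $\bar W_j-m_j\ge t+1$, which implies (9) after all. By (8) and (9), $z\ge\Delta_j/2>\eta$ on the part of $F_j$ in cubes meeting $S^c$. So $W_j=0$ on those cubes, and the induction is complete.

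*Rejections outside $E$.* All the weight of $F_j$ lies in $\Omega$, and it is at least $m_j$ by (9). By (ii), the sum of $1-\alpha_i$ over the sample points of $F_j\cap\Omega$ is at most $2B\Delta_j^\gamma n\varphi_j$. By (iii), a cube of $\Omega$ with $W_j<1$ contributes at least $cn\varphi_jh^d/2$ to this sum. Such cubes therefore have total volume at most $C\Delta_j^\gamma$. In the other cubes of $\Omega$ we have $z\ge1/2$ on $D_{j+1}$, so that slab belongs to $R_n$. Hence
$$\sum_{j<J}P\big((S\cap D_{j+1})\setminus R_n\big)\le C\sum_{j<J}\varepsilon_{j+1}\Delta_j^\gamma\le C\delta^\gamma\sum_{j<J}\varepsilon_j^{1-\gamma/2}\le C\delta^\gamma .$$
The layer $D_1$ and the layers $F_j$ have total probability at most $C\delta$.

*Rejections in $E$.* We have seen that all sample points of $D_1$, and of each $D_j\cap S^c$, have weight one. By (iv), some sample point of $E\cap S^c$ must then have weight less than one. At that point $z\ge\theta-\eta$, so (8) gives $\theta\le t+\Delta_J+\eta$. By (7), every $x\in E$ with $f(x)>t+3\Delta_J$ has $z(x)>\theta+\eta$ and lies in $R_n$. The margin condition gives $P((S\cap E)\setminus R_n)\le C\delta^\gamma$.

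Altogether $P(S\setminus R_n)\le C\delta^\gamma$ on the good event. Inequality (4) with $\varepsilon=\delta$ finishes the proof, since $n\delta^2=h^{-d}\log n$. □

*Remark 3.* The kernels of Theorem 2 can be made smooth. Multiply the non-Gaussian part by $\chi(x)\chi(y)$, where $\chi$ is smooth, vanishes near the faces of the slabs, and equals one outside a fraction $n^{-2}$ of each cube. With probability $1-O(1/n)$, this changes neither the weights nor the region on $\{\chi=1\}$.

## 4 Kernels That Fail

### 4.1 Radial Kernels

Call a kernel *radial* if $K(x,y)=k(|x-y|)$ with $k$ continuous and nonincreasing. This includes the Gaussian, Laplace, Matérn, Cauchy and Wendland kernels, at any bandwidths, and all their positive combinations. The next theorem allows the kernel to be chosen with knowledge of both the sample and $f$. It shows that the One-Class SVM can find $S$ only if $S$ is a level set of a potential generated by the mass *outside* $S$.

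**Theorem 3.** *Let $f$ have a finite second moment. Let $\mathcal K_n$ be nonrandom finite families of radial kernels with $\log|\mathcal K_n|=o(n)$. Suppose that, with positive probability,*
$$\liminf_{n\to\infty}\ \min_{K\in\mathcal K_n}P(R_n\Delta S)=0 .$$
*Then there are $\rho\in\mathbb R$ and a nonconstant, nonincreasing function $\kappa$ on $(0,\infty)$, with $\kappa(|\cdot|)$ locally integrable and $\kappa(r)\ge-C(1+r^2)$, such that*
$$V(x)=\int_{S^c}\kappa(|x-y|)f(y)\,dy$$
*satisfies $V\ge\rho$ on $S$ and $V\le\rho$ on $S^c$, $P$-almost everywhere.*

*Proof.* *The limit of the weights.* Let $Q$ be the restriction of $P$ to $S^c$. Almost surely, the restriction of $P_n$ to $S^c$ converges weakly to $Q$, and $|y|^2$ is uniformly integrable with respect to the measures $P_n$. By Proposition 2 and the Borel–Cantelli lemma, almost surely
$$\limsup_n\ \max_{K\in\mathcal K_n}\big[N_{\rm sv}(S)/n-P(S\setminus R_n)\big]\le0 .$$
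Fix a sample path with these properties, and a subsequence of kernels $k_n$ along which $1_{R_n}\to1_S$ $P$-almost everywhere. Put $q_n=n^{-1}\sum_i\alpha_i\delta_{X_i}$. Then $q_n\le P_n$, $q_n(S)\to0$ and $q_n(S^c)\to\nu=\lim P_n(S^c)$. Hence $q_n\to Q$ weakly.

*The limit of the kernels.* Multiplying $k_n$ by a positive number and adding a constant changes neither the weights nor $R_n$. Since $k_n(0)>k_n(2)$, we may assume that
$$k_n(2)=0,\qquad\int_{|x|\le2}k_n(|x|)\,dx=1 .$$
Then $k_n(r)\le1/\operatorname{vol}(B_r)$, where $B_r$ is a ball of radius $r$.

For a lower bound, let $Y,Y'$ be independent and uniform on the ball of radius $1/2$ about the origin, and put $m(x)=\mathbb E\,k_n(|x+Y-Y'|)$. The difference $m(0)-m(x)$ is a fixed positive multiple of $\|\mathbb E\Phi(x+Y)-\mathbb E\Phi(Y)\|^2$. By translation invariance its square root is subadditive in $x$. For $|x|\le1$ we have $0\le m(x)\le m(0)\le C_d$. It follows that $m(x)\ge-C_d(|x|+1)^2$ for all $x$. If $|x|=r+1$, then $m(x)\le k_n(r)$, and therefore
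$$k_n(r)\ge-C_d(r+2)^2 .$$

By Helly's selection theorem we may assume that $k_n\to\kappa$ pointwise on $(0,\infty)$. Fatou's lemma shows that $\kappa(|\cdot|)$ is locally integrable. In particular, $V$ is finite almost everywhere.

*The limit of the regions.* Write $R_n=\{u_n\ge\rho_n\}$ with $u_n(x)=\int k_n(|x-y|)\,dq_n(y)$. We may assume that $\rho_n\to\rho\in[-\infty,\infty]$. For $M>0$, split $u_n=V_n^M+W_n^M$ according to $k_n=\min(k_n,M)+(k_n-M)_+$.

By monotonicity, $k_n(r_n)\to\kappa(r)$ whenever $r_n\to r$ and $r$ is a continuity point of $\kappa$. Spheres are $Q$-null, and the second moments are uniformly integrable. Hence, for every $x$,
$$V_n^M(x)\to V^M(x):=\int\min(\kappa(|x-y|),M)\,dQ(y).$$
Moreover $V^M\uparrow V$ as $M\to\infty$.

For $P$-almost every $x\in S^c$ we eventually have $V_n^M(x)\le u_n(x)<\rho_n$. Thus $V(x)\le\rho$.

For almost every $x\in S$ we eventually have $W_n^M(x)\ge\rho_n-V_n^M(x)$. The function $(k_n(|\cdot|)-M)_+$ has integral at most one, and it vanishes outside the ball of volume $1/M$. Let $F\subset S$ be compact, and let $F_M$ be its closed neighbourhood with the radius of that ball. By Fatou's lemma,
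$$\int_F(\rho-V)_+\,dx\le\liminf_n\int_FW_n^M\,dx\le\limsup_nq_n(F_M)\le Q(F_M).$$
The right-hand side tends to $Q(F)=0$ as $M\to\infty$. So $V\ge\rho$ almost everywhere on $S$. The two inequalities also show that $\rho$ is finite.

*The limit kernel is not constant.* Otherwise $\kappa\equiv\kappa(2)=0$, so $V\equiv0$ and $\rho=0$. By (2),
$$\nu\rho_n\ge\iint k_n(|x-y|)\,dq_n(x)\,dq_n(y).$$
The negative part of $k_n$ tends to zero uniformly on bounded sets and grows at most quadratically. Its contribution therefore tends to zero.

The positive part is a mixture $\int_0^21_{\{|x-y|<r\}}\,d\pi_n(r)$, with $\int\operatorname{vol}(B_r)\,d\pi_n(r)=1$. Fix a cube of $q_n$-mass at least $\nu/2$ for all large $n$. For $r\le2$, cut it into at most $Cr^{-d}$ cubes of diameter less than $r$. The Cauchy–Schwarz inequality gives $(q_n\otimes q_n)(|x-y|<r)\ge cr^d$. So the contribution of the positive part is bounded away from zero, which contradicts $\rho=0$. □

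A reflection argument shows that skewness is incompatible with the conclusion of the theorem.

**Corollary 1.** *Let $f$ be bounded and continuous, with a finite second moment. Suppose that $S$ is a convex body invariant under the reflection $y\mapsto y^*$ in a hyperplane. Suppose also that $f(y)>f(y^*)$ for all $y\in H\setminus S$, where $H$ is one of the two open half-spaces. Then, for any families $\mathcal K_n$ as in Theorem 3, almost surely*
$$\liminf_{n\to\infty}\ \min_{K\in\mathcal K_n}P(R_n\Delta S)>0 .$$

*Proof.* Otherwise take $\kappa$, $\rho$ and $V$ from Theorem 3. The bounds on $f$ and $\kappa$ make $V$ continuous. Let $e$ be a point of $S\cap H$ farthest from the hyperplane. Every neighbourhood of $e$ or of $e^*$ meets both $S$ and $S^c$ in sets of positive probability. Hence $V(e)=V(e^*)=\rho$. On the other hand,
$$V(e)-V(e^*)=\int_{H\setminus S}\big[\kappa(|e-y|)-\kappa(|e^*-y|)\big]\big[f(y)-f(y^*)\big]\,dy .$$
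The first factor is nonnegative and the second is positive. Since $\kappa$ is not constant, there is $r_0>0$ with $\kappa(r')>\kappa(r'')$ whenever $r'<r_0<r''$. Moving from $e$ along the normal to the hyperplane, we find a point $y\in H\setminus S$ with $|e-y|<r_0<|e^*-y|$. The first factor is positive near this point. So the integral is positive, a contradiction. □

### 4.2 Kernels That Vanish at Infinity

We now drop all invariance and monotonicity. Say that $K$ *vanishes at infinity* if $\sup_{|x|\le1}|K(x,y)|\to0$ as $|y|\to\infty$. By the Riemann–Lebesgue lemma, this holds for every translation-invariant kernel with a spectral density. In the next theorem the centres $a,b$ depend on the kernel and on $n$, but the bounds do not.

**Theorem 4.** *Let $\nu<1/2$. There is $n_0$, depending only on $\nu$, such that the following holds for $n\ge n_0$. Let $K$ vanish at infinity, and let $\psi$ be a density supported in the unit ball. Then there are disjoint unit balls $A,B$, with centres $a,b$, such that for $f=\nu\psi(\cdot-a)+(1-\nu)\psi(\cdot-b)$*
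$$\Pr\big(P(B\setminus R_n)\ge\nu/4\big)\ge1/3 .$$

*Proof.* Put $m=\lfloor n/2\rfloor$. For a centre $v$, draw an iid sequence from $\psi(\cdot-v)$. Let $G_v$ be the minimum in (1) over its first $m$ points, with total weight $T/2$ in place of $T$.

Almost surely $G_0>0$, so we can choose $g>0$ with $\Pr(G_0<g)\le1/20$. Choose $|v|>2$ so large that $|K|\le\eta:=g/(100T^2)$ between the unit balls at $0$ and at $v$. One of these two centres attains $\max(G_0,G_v)$ with probability at least $1/2$. Call it $a$, and call the other one $b$. With probability at least $9/20$,
$$G_a\ge\max(G_b,g). \tag{10}$$

To generate the sample, draw $N(A)$ from the binomial law with parameters $n,\nu$, and take initial segments of the two sequences. Assume (10) and $N(A)\le m$. The sample in $A$ is then contained in the $m$ points defining $G_a$, and the sample in $B$ contains the $m$ points defining $G_b$.

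Let $w_A$ and $w_B$ be the sums of $\alpha_i\Phi(X_i)$ over $A$ and over $B$. Let $s$ be the weight in $B$, and suppose that $s<T/3$. Scaling the weights in $A$ down to total $T/2$ shows that $\|w_A\|^2\ge4(T-s)^2G_a/T^2$. By (2), $(T-s)\rho\ge\|w_A\|^2+\langle w_A,w_B\rangle$. Therefore
$$\rho\ge\frac{4(T-s)G_a}{T^2}-\eta T\ge\frac{2G_a}T .$$

Let $p_i$ be the weights on $B$ that attain $G_b$, and put $w_p=\sum_ip_i\Phi(X_i)$. By (2), $(p_i-\alpha_i)(u(X_i)-\rho)\ge0$ for each $X_i\in B$. Summing over $B$ gives
$$\frac{G_a}3\le\Big(\frac T2-s\Big)\rho\le\langle w_p-w_B,w_B\rangle+\langle w_p-w_B,w_A\rangle\le\frac{\|w_p\|^2}4+\eta T^2\le\frac{G_a}4+\frac{G_a}{100}.$$
This is impossible. Hence $s\ge T/3$, and $B$ contains at least $\nu n/3$ support vectors.

By Proposition 2 with $\varepsilon=\nu/12$, the probability in the statement is at least
$$9/20-\Pr(N(A)>m)-4\sqrt n\,e^{-n\nu^2/1152}.$$
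This exceeds $1/3$ for $n\ge n_0(\nu)$. □

### 4.3 Arbitrary Kernels

The solution of (1) depends on the sample only through the support vectors, and a consistent machine has few of them in $S$. This has a cost that no kernel avoids. Subscripts below indicate the density being sampled.

**Theorem 5.** *Let $K_n$ be any nonrandom sequence of kernels that is consistent for $f$, and let $S=S_\nu(f)$. Let $g$ be a density that equals $f$ outside $S$ and satisfies $f/2\le g\le2f$. Then for every $\varepsilon>0$*
$$\frac1n\log\Pr\nolimits_g\big(P_g(R_n\Delta S)\le\varepsilon\big)\to0 .$$
*Consequently, no such sequence makes $\Pr(P(R_n\Delta S_\nu(f))>\varepsilon)$ decay exponentially for all $\varepsilon>0$ and all continuous $f$ without flat parts.*

*Proof.* Let $0<\eta<\min(\varepsilon,1-\nu)/2$. Let $\mathcal E$ be the event that $P_f(R_n\Delta S)\le\eta$ and $N_{\rm sv}(S)\le2\eta n$. It depends only on the support vectors, and $\Pr_f(\mathcal E)\to1$ by Proposition 2. On $\mathcal E$ we have $P_g(R_n\Delta S)\le\varepsilon$ and $P_f(R_n)\ge1-\nu-\eta$. Since $P_f(S)=P_g(S)$, we also have
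$$P_g(R_n)-P_f(R_n)=P_f(S\setminus R_n)-P_g(S\setminus R_n)\ge-\eta .$$
Comparing (3) for $f$ and for $g$ term by term gives
$$\Pr\nolimits_g(\mathcal E)\ge2^{-2\eta n}\Big(1-\frac\eta{1-\nu-\eta}\Big)^n\Pr\nolimits_f(\mathcal E).$$
Letting $\eta\to0$ proves the first statement.

For the second, let $f$ be the standard normal density. Obtain a continuous $g$ without flat parts by moving a little mass within $S$, so that $g<t$ on a small ball inside $S$ near its boundary. Then $P_g(S\,\Delta\,S_\nu(g))>0$. If the kernels are consistent for $f$, then under $g$ the region is close to the wrong set $S$ with probability $e^{-o(n)}$. □

*Remark 4.* The naive algorithm does have exponential bounds. When the ranking comes from a histogram with $h\to0$ and $nh^d\to\infty$, its region is a level set of the histogram, cut at a quantile of the histogram's own law. If $f$ has no flat parts, the error of that region is small whenever the $L^1$ error of the histogram is small. The $L^1$ error exceeds any fixed amount with exponentially small probability [3, Ch. 3].

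## 5 Examples

**Gamma Densities.** Let $f(x)\propto x^{p-1}e^{-\lambda x}$ on $x>0$, with $p>1$. The first experiment of [7] has $p=1.5$. For any $\nu$ we have $S=[a,b]$, with $\lambda=(p-1)\log(b/a)/(b-a)$. For $0\le s<a$,
$$\frac d{ds}\log\frac{f(b+s)}{f(a-s)}=(p-1)\Big(\frac1{b+s}+\frac1{a-s}-\frac{2\log(b/a)}{b-a}\Big).$$
The right-hand side is positive at $s=0$, by strict convexity of $1/x$, and it increases with $s$. So $f(b+s)>f(a-s)$ for all $s>0$, and Corollary 1 applies. The error reported in [7] cannot be removed by more data, by tuning the bandwidth over a grid of subexponential size, or by passing to other radial kernels.

**Nearly Normal Densities.** Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $S$ be its minimum volume ball. Let $\chi$ be smooth, odd in $x_1$, zero on $S$, and positive on $\{x_1>0\}\setminus S$. Take it small enough that $f=\phi(1+\chi)$ is positive and stays below $t$ outside $S$. Corollary 1 applies to $f$. Radial kernels therefore fail, in every dimension, on smooth densities arbitrarily close to the standard normal.

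**Two Clusters.** Let $\nu<1/2$, and fix $\lambda$ with $\nu/(1-\nu)<\lambda<1$. Let $\psi$ be the radial density that decreases linearly in $|x|$ from $\psi(0)$ to $\lambda\psi(0)$ at radius $1-r$, and then linearly to zero at radius $1$. All the mixtures of Theorem 4 belong to a single class $\mathcal F(1,1,L)$.

Their threshold is below $\nu\psi(0)$, so $B\setminus S$ lies in the outer shell of width $r$. For small $r$ this shell has probability at most $\nu/8$. By Theorem 4, for $n\ge n_0$, every kernel that vanishes at infinity has worst-case expected error at least $\nu/24$ on this class. The kernels of Theorem 2 have worst-case expected error $O((\log n/n)^{1/(d+2)})$ on the same class.

## 6 Conclusions

The consistency theorem whose absence was noted in [7] does exist. With suitable data-independent kernels, the unmodified One-Class SVM finds the minimum volume set of every almost everywhere continuous density without flat parts. On the classes $\mathcal F(\beta,\gamma,L)$ it can do so at the usual rate, up to a logarithm. The failures seen in practice are nevertheless not peculiar to the Gaussian kernel. Radial nonincreasing kernels fail on fixed skewed densities, and kernels that vanish at infinity admit no uniform guarantee when $\nu<1/2$.

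The consistent kernels are badly conditioned, so Theorems 1 and 2 are existence results and not practical proposals. Two questions remain open. One is whether some sequence of translation-invariant kernels, necessarily outside the radial class above, is consistent for all continuous densities without flat parts. The other is whether the random shift in Theorem 1 is needed to cover arbitrary measurable densities.

## References

1. N. Baldin and M. Reiß. *Unbiased estimation of the volume of a convex body.* Stochastic Processes and their Applications, 126(12):3716-3732, 2016.
2. M.C. Campi and S. Garatti. *A Theory of the Risk for Optimization with Relaxation and its Application to Support Vector Machines.* Journal of Machine Learning Research, 22, 2021.
3. L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View.* Wiley, 1985.
4. D. Dobkin, R.J. Lipton and S. Reiss. *Linear programming is log-space hard for P.* Information Processing Letters, 8(2):96-97, 1979.
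5. E. Even-Dar, S. Mannor and Y. Mansour. *Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems.* Journal of Machine Learning Research, 7:1079-1105, 2006.
6. A. Muñoz and J.M. Moguerza. *One-Class Support Vector Machines and density estimation: the precise relation.* LNCS 3287:216-223, Springer, 2004.
7. A. Muñoz and J.M. Moguerza. *A Naive Solution to the One-Class Problem and Its Extension to Kernel Methods.* LNCS 3773:193-204, Springer, 2005.
8. P. Rigollet and R. Vert. *Optimal rates for plug-in estimators of density level sets.* Bernoulli, 15(4):1154-1178, 2009.
9. L. Ruff, J.R. Kauffmann, R.A. Vandermeulen, G. Montavon, W. Samek, M. Kloft, T.G. Dietterich and K.R. Müller. *A Unifying Review of Deep and Shallow Anomaly Detection.* Proceedings of the IEEE, 109(5):756-795, 2021.
10. B. Schölkopf, J.C. Platt, J. Shawe-Taylor, A.J. Smola and R.C. Williamson. *Estimating the Support of a High-Dimensional Distribution.* Neural Computation, 13(7):1443-1471, 2001.
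11. I. Steinwart, D. Hush and C. Scovel. *A Classification Framework for Anomaly Detection.* Journal of Machine Learning Research, 6:211-232, 2005.
12. D.M.J. Tax and R.P.W. Duin. *Support Vector Data Description.* Machine Learning, 54:45-66, 2004.
13. A. Thomas, V. Feuillard and A. Gramfort. *Calibration of One-Class SVM for MV set estimation.* arXiv:1508.07535, 2015.
14. R. Vert and J.-P. Vert. *Consistency and Convergence Rates of One-Class SVMs and Related Algorithms.* Journal of Machine Learning Research, 7:817-854, 2006.
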